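# Diameter-Free Anytime Regret for Reinforcement Learning with Vectorial Feedback and Non-Smooth Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent acts in an unknown Markov decision process without resets, and is scored at every time $T$ by a function of her average $K$-dimensional outcome. For a family of smooth concave objectives, Cheung (2019) proved regret $\tilde O(D\sqrt{\Gamma SA/T})$ on communicating instances with diameter $D$, $SA$ state-action pairs and at most $\Gamma$ successors per pair. We remove the communicating assumption. In its place we need a bound $H$ on the optimal bias spans of the scalarized problems. One may always take $H=D$, and no weaker condition than finiteness of $H$ allows vanishing regret from every starting state.

For every Lipschitz quasi-concave objective, smooth or not, we obtain anytime regret $\tilde O(\sqrt{HK(SA+K^3)/T})$. For fixed $K$ this is optimal up to logarithms. For Cheung's objectives we obtain $\tilde O(\sqrt{H\min\{K,\Gamma\}SA/T})$. The main tool is an Ellipsoidal Threshold Procedure, which learns a geometry in which gradient updates can be delayed almost for free.

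## 1 Introduction

In many control problems, each action produces several outcomes that must be balanced against one another. Cheung [7] models this as the Complex-Objective Online MDP (CO-OMDP) problem, where the agent maximizes a function $g$ of her time-averaged outcome vector while learning the model. A stationary policy may be unable to balance the outcomes. The agent therefore keeps switching policies, and pays for each switch.

The main theorem of [7] bounds this payment by the diameter $D$, and uses the smoothness of $g$ to make switches rare. Both hypotheses are restrictive. A single transient state makes $D$ infinite, and a stable queue has diameter exponential in its buffer size. Max-min fairness and hard constraints are not smooth. For non-smooth concave objectives, the extension [8] gives the slower rate $\tilde O(T^{-1/3})$ and still needs a finite diameter.

We remove both hypotheses and keep the rate $T^{-1/2}$ at all times. Our algorithm, ETP-COP, has two parts. The Clipped Optimistic Planner (COP) learns scalar rewards that change over time, and pays $O(H)$ per change. The Ellipsoidal Threshold Procedure (ETP) chooses these rewards. It shifts the delayed gradient so that the error caused by the delay lies in directions where no policy can exceed the target by much. It finds such directions by cutting planes.

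**Related Literature.** The closest works are [7, 8], which build on bandits with concave rewards [2] and on UCRL2 [12]. Our threshold rule descends from their Gradient Threshold Procedure (GTP). Concave utilities in ergodic MDPs are treated in [1].

For scalar rewards, the bias span replaces the diameter in [4, 9], and the optimal total regret $\tilde O(\sqrt{HSAT})$ is attained in [20, 5, 19]. For weakly communicating MDPs with a linear constraint, $\tilde O(\sqrt T)$ bounds appear in [6] and, with an efficient algorithm, in [18]. Those two works assume an optimal stationary policy with state-independent gains, and their bounds involve that policy's bias spans. Such a policy need not exist here [7, Claim 3.2].

Several of our ingredients come from earlier work:

- steering by the accumulated deficit, from Blackwell [22];
- the hyperbolic entropy regularizer [10] and the shallow-cut ellipsoid method [11];
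- span truncation [9] and bonuses proportional to the inverse visit count [14];
- a union bound over scalarization directions [17];
- self-bounding the variance of a value estimation error [21, 19].

The new ingredients are the shifted gradient and the test that learns the shift from the trajectory.

## 2 Problem Definition of CO-OMDP

An instance $\mathcal M$ has $S$ states and $SA$ state-action pairs $e=(s,a)$. Pair $e$ has a next-state distribution $p_e$ and a random outcome in $[0,1]^K$ with mean $v(e)$. Let $\Gamma=\max_e|\operatorname{supp}p_e|$ and $\kappa=\min\{K,\Gamma\}$. For a distribution $q$ and a function $f$ on the states, $qf$ and $\operatorname{Var}_q(f)$ denote the mean and variance.

We use the normalized inner product $\langle w,w'\rangle=\frac1K\sum_kw_kw'_k$. Norms, distances, gradients and orthonormality all refer to it. In particular, $[0,1]^K$ has diameter $1$.

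**Dynamics.** At time $t$ the agent sees $s_t$ and chooses $a_t$. She then observes an outcome $V_t$ and the next state $s_{t+1}$. Given $e_t=(s_t,a_t)$, these two observations are independent of the past, but may be correlated with each other. She does not know $p$ or $v$.

**Objective.** Her score is $g(\bar V_{1:T})$, where $\bar V_{1:T}=\frac1T\sum_{t\le T}V_t$. The function $g:[0,1]^K\to\mathbb R\cup\{-\infty\}$ is known. We assume only that its superlevel sets are closed and convex, that is, $g$ is upper semicontinuous and quasi-concave. The objectives of [7] are the special case
$$g(w)=\frac1K\sum_{k=1}^KL_kw_k-\frac{L_0}2\operatorname{dist}(w,U)^2,\tag{1}$$
with $L_0\ge0$ and $U\subseteq[0,1]^K$ convex and compact. Their gradients are $2L_0$-Lipschitz and have norm at most $\bar L=L_0+\max_{k\ge1}|L_k|$.

**Offline Benchmark and Regret.** Let $W$ be the set of vectors $\sum_ex(e)v(e)$, where $x$ ranges over the distributions on pairs with $\sum_ax(s,a)=\sum_ex(e)p_e(s)$ for all $s$. As in [7],
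$$\mathrm{opt}=\max_{w\in W}g(w),\qquad \mathrm{Reg}(T)=\mathrm{opt}-g(\bar V_{1:T}).$$
We assume $\mathrm{opt}>-\infty$. Fix a maximizer $w^*\in W$, and put
$$\mathcal C^*=\{w:g(w)\ge\mathrm{opt}\},\qquad \rho(\theta)=\max_{w\in W}\langle\theta,w\rangle.$$

**Span of $\mathcal M$.** The diameter $D$ is the largest, over ordered pairs of states, of the minimal expected travel time. We take $D\ge1$. Where [7] assumes $D<\infty$, we assume the following.

**Assumption 2.1.** *The agent knows a number $H\ge1$ such that, for each $\|\theta\|\le1$, some function $h_\theta$ with values in $[0,H]$ satisfies*
$$\rho(\theta)+h_\theta(s)=\max_a\{\langle\theta,v(s,a)\rangle+p_{s,a}h_\theta\}\quad\text{for all }s.\tag{2}$$

**Claim 2.2.**

1. *On a communicating instance, $H=D$ is valid.*
2. *Every weakly communicating instance has a finite valid $H$.*
3. *If no finite $H$ is valid, then for some linear $g$ and some starting state, every policy has $\liminf_T\mathbb E[\mathrm{Reg}(T)]>0$.*

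The Claim is proved in Appendix A.1, which also gives a queue with $H=8S$ and $D\ge2^S$.

## 3 Challenges without Communication, and Algorithm ETP-COP

**Challenges.** Suppose the agent picks targets $w_t\in\mathcal C^*$ and tries to keep the deficit $Z_t=\sum_{q<t}(w_q-V_q)$ below $\Lambda$. The natural scalarization is $\psi_t=Z_t/\Lambda$. If she refreshes it every $J$ steps, the usual analysis charges $TJ/\Lambda$ for the delay and $HT/J$ for the switches. The sum $\Lambda+TJ/\Lambda+HT/J$ is at least $H^{1/3}T^{2/3}$. She also cannot repair an imbalance by traveling to chosen states, since they may be unreachable.

Our remedy is to write $\psi_t=2\theta_t-\chi_t$, where $\theta_t$ is the direction actually played and changes rarely. The learner ensures that the outcomes are large in direction $\theta_t$. It remains to ensure that they are not too large in direction $\chi_t$. This holds for every policy if $\rho(\chi_t)$ barely exceeds the target's value in that direction, and $\chi_t$ moves slowly. Such directions form an unknown convex set, which may be very thin. ETP encloses that set in an ellipsoid and measures gradient movement relative to the ellipsoid's axes.

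**ETP-COP** consists of runs of lengths $2,4,8,\dots$. Each run starts afresh from the current state, and run $i$ uses confidence parameter $\delta2^{-i}$. We describe one run, with length $n$, confidence parameter $\delta$, and time counted from $1$. For sufficiently large absolute constants $C_0,C_1$, set
$$\ell=C_0\ln(2KSAn/\delta),\qquad R(x)=C_1\ell^2\big(\sqrt{xHSAn}+HS^2A\big),$$
$$\epsilon=K^2\ell\sqrt{H/n},\qquad B=144K^{3/2}H/\epsilon,\qquad \Lambda=8\big(171\epsilon n+2R(K)\big).\tag{3}$$
A run is divided into *phases*, during which the ellipsoid is fixed. A phase is divided into *episodes*, during which $\theta_t$ is fixed.

**The Clipped Optimistic Planner (COP)** receives directions $\theta_t$ of norm at most $1$. It replans when an episode starts, and when the visit count of a pair reaches a power of two.

At a replanning time, let $N(e)$ be the larger of $1$ and the number of visits to $e$. Let $\hat v(e)$ and $\hat p_e$ be the empirical estimates, with outcome zero and a self-loop for unvisited pairs. Put
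$$\hat\kappa=\min\{K,\max_e|\operatorname{supp}\hat p_e|\},\quad \sigma=H+\sqrt{\frac{Hn}{\hat\kappa SA}},\quad \beta(e)=\frac{(\hat\kappa\sigma+HS)\ell}{N(e)}+\frac H\sigma.$$
COP finds the largest $\tilde\rho$ for which some $\hat h\in[0,H]^S$ satisfies
$$\tilde\rho+\hat h(s)\le\max_a\{\langle\theta_t,\hat v(s,a)\rangle+6\beta(s,a)+\hat p_{s,a}\hat h\}\quad\text{for all }s.\tag{4}$$
Until the next replanning, it reports $\tilde\rho_t=\tilde\rho$ and plays actions attaining the maximum in (4).

**The Ellipsoidal Threshold Procedure (ETP)** maintains an ellipsoid $\mathcal E$ with center $o$, orthonormal axes $b_i$ and semi-axis lengths $d_i$. Write
$$z_{[i]}=\langle z,b_i\rangle,\qquad |z|_1=\sum_i\frac{|z_{[i]}|}{d_i},\qquad |z|_2=\Big(\sum_i\frac{z_{[i]}^2}{d_i^2}\Big)^{1/2},$$
so that $\mathcal E=\{\theta:|\theta-o|_2\le1\}$. Its $2K+1$ *probes* are $\chi^0=o$ and $\chi^{\pm i}=o\pm d_ib_i/(2K)$.

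*Gradient.* The vector $\psi_t$ is the unique solution of
$$\Lambda\psi_{t,[i]}+B\operatorname{arsinh}(\psi_{t,[i]}/d_i)=Z_{t,[i]},\qquad i=1,\dots,K.\tag{5}$$
ETP keeps a reference $\psi^{\rm ref}$ with $|\psi_t-\psi^{\rm ref}|_1\le1/(2K)$, and plays $\theta_t=(\psi^{\rm ref}+o)/2$. Let $y_i=2K(\psi^{\rm ref}-\psi_t)_{[i]}/d_i$. The weights $\alpha_t^{\pm i}=(\pm y_i)_+$ and $\alpha_t^0=1-\sum_i|y_i|$ form a probability vector, and
$$\chi_t:=2\theta_t-\psi_t=\sum_j\alpha^j_t\chi^j.\tag{6}$$

*Targets.* Starting from $c_0=\max g$, ETP updates an optimistic level
$$c_t=\min\Big\{c_{t-1},\ \max\{g(w):w\in[0,1]^K,\ \langle\theta_t,w\rangle\le\tilde\rho_t\}\Big\}.\tag{7}$$
Define
$$\mathcal C_t=\{w:g(w)\ge c_t\},\qquad \mu_t(\theta)=\min_{w\in\mathcal C_t}\langle\theta,w\rangle,\qquad f_t(\theta)=\langle\theta,V_t\rangle-\mu_t(\theta).$$
The function $f_t$ is convex, and $|f_t(\theta)|\le\|\theta\|$.

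*Test.* In a phase that began at time $t_0$, set $\alpha^j_{t_0-1}=0$ and define
$$\Psi^j_t(\theta)=\sum_{q=t_0}^t\alpha^j_qf_q(\theta),\qquad I^j_t=\sum_{q=t_0}^t(\alpha^j_q-\alpha^j_{q-1})_+,$$
$$\tau^j_t=2\epsilon\sum_{q=t_0}^t\alpha^j_q+2HI^j_t+\frac{K\ell H}\epsilon.$$
Probe $j$ *fails* if $\Psi^j_t(\chi^j)>\tau^j_t$.

*Cut.* Given $\eta\ne0$, choose affine coordinates $x$ in which $\mathcal E$ is the standard unit ball and $\langle\eta,\cdot\rangle$ is an increasing function of $x_1$ alone. The operation $\mathrm{Cut}(\eta)$ replaces $\mathcal E$ by
$$\Big\{x:\ \sum_ix_i^2+\frac1{3K}(x_1+1)\Big(x_1-\frac1{2K}\Big)\le1\Big\}.\tag{8}$$

---

**Algorithm 1** One run of ETP-COP

Start with $Z_1=0$ and $\mathcal E=\{\theta:\|\theta\|\le1\}$. For $t=1,\dots,n$:

1. Compute $\psi_t$ from (5).
2. If a phase starts at $t$, or $|\psi_t-\psi^{\rm ref}|_1>1/(2K)$, start an episode and set $\psi^{\rm ref}=\psi_t$.
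3. Give $\theta_t=(\psi^{\rm ref}+o)/2$ to COP, and receive $\tilde\rho_t$ and $a_t$.
4. Compute $c_t$ from (7), and choose $w_t\in\arg\min_{w\in\mathcal C_t}\langle\psi_t,w\rangle$.
5. Play $a_t$, and set $Z_{t+1}=Z_t+w_t-V_t$.
6. If some probe $j$ fails, apply $\mathrm{Cut}(\eta)$ with $\eta$ a subgradient of $\Psi^j_t$ at $\chi^j$. Then, while the current ellipsoid has a probe $\chi$ with $\|\chi\|>1$, apply $\mathrm{Cut}(\chi)$. A new phase then starts at $t+1$.

---

The run *halts*, and acts arbitrarily for its remaining steps, if $\epsilon>1$, if $\|\theta_t\|>1$, if the maximum in (7) is over an empty set, or if more than $24K^2\ln n$ cuts are made. We show that, with high probability, only the first case can occur.

**Main Results.** Let $\lambda=\ln(2KSAT/\delta)$, and let $C$ denote an absolute constant.

**Theorem 3.1.** *Under Assumption 2.1, with probability at least $1-\delta$, ETP-COP satisfies, simultaneously for all $T\ge1$,*
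$$\operatorname{dist}(\bar V_{1:T},\mathcal C^*)\le C\lambda^2\sqrt{\frac{HK(SA+K^3)}T}+C\lambda^3\frac{HS^2A}T.$$
*If $g$ is $L$-Lipschitz, then $\mathrm{Reg}(T)$ is at most $L$ times this bound.*

For smooth objectives the ellipsoid is unnecessary. COP can then be driven by delayed Frank-Wolfe gradients, as in [7].

**Theorem 3.2.** *Let $g$ be concave, with an $M$-Lipschitz gradient of norm at most $L$. Under Assumption 2.1, there is a policy that satisfies, with probability at least $1-\delta$ and for all $T\ge1$,*
$$\mathrm{Reg}(T)\le C\lambda^2\big(L\sqrt{\kappa SA}+M\big)\sqrt{H/T}+C\lambda^3LHS^2A/T.$$

For the objectives (1), the leading term is $\tilde O(\bar L\sqrt{H\kappa SA/T})$. Theorem 3.1 of [7] gives $\tilde O(\bar LD\sqrt{\Gamma SA/T})$. Even with $H=D$, we gain a factor $\sqrt{D\Gamma/\kappa}$. On the instances covered by [7], no prior knowledge is needed for this gain.

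**Corollary 3.3.** *On a communicating instance with unknown diameter, the bounds of both theorems are attainable with $H=8D$ and probability $1-2\delta$. The distance bound gains an additive term $\tilde O(D^3S^2A/T)$, and the regret bounds gain $L$ times this term.*

**Optimality.** By [12, Theorem 5], for $S,A\ge10$, $D\ge20\log_AS$ and $T\ge DSA$, every algorithm has expected total regret at least $0.015\sqrt{DSAT}$ on some scalar instance of diameter $D$. Copy the reward into all coordinates, let $g$ be their mean, and take $H=D$. It follows that, for fixed $K$, our leading terms are optimal in $H,S,A,T$ up to logarithms. We do not claim optimality in $K$. We also treat the optimization steps as exact and make no claim about running time.

**Constraints and fast rates.** Suppose $g$ equals a Lipschitz concave function $g_0$ on a closed convex set $U$ that meets $W$, and equals $-\infty$ elsewhere. Theorem 3.1 then bounds both the regret in $g_0$ and the distance to $U$, without a Slater condition.

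In (1), suppose $L_1=\dots=L_K=0$ and $U$ meets $W$. Then $\mathrm{Reg}(T)=\frac{L_0}2\operatorname{dist}(\bar V_{1:T},\mathcal C^*)^2$, whose leading term is $\tilde O(L_0HK(SA+K^3)/T)$.

## 4 Analysis of ETP-COP

We analyze one run. Let $m(t)$ be the number of episodes started by time $t$. The two probabilistic statements below concern the steps before any halt, and are proved in Appendix B.

**Proposition 4.1.** *Let the episodes and directions given to COP be chosen by any non-anticipatory rule. With probability at least $1-\delta/2$, for all $t\le n$,*
$$\tilde\rho_t\ge\rho(\theta_t)\qquad\text{and}\qquad\sum_{q\le t}\big(\tilde\rho_q-\langle\theta_q,V_q\rangle\big)\le7Hm(t)+R(\kappa).$$

The next lemma says that no policy can beat $\rho$ by much under slowly varying weights.

**Lemma 4.2.** *Let $\epsilon\le1$. With probability at least $1-\delta/2$, for every phase, every time $t$ in it, every $j$ and every $\|\theta\|\le1$,*
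$$\sum_{q=t_0}^t\alpha^j_q\big(\langle\theta,V_q\rangle-\rho(\theta)\big)\le\epsilon\sum_{q=t_0}^t\alpha^j_q+2HI^j_t+\frac{K\ell H}\epsilon.$$

From now on assume that $\epsilon\le1$ and that both conclusions hold. The rest of the argument is deterministic.

Since $\langle\theta_t,w^*\rangle\le\rho(\theta_t)\le\tilde\rho_t$, the point $w^*$ is feasible in (7). Hence $c_t\ge\mathrm{opt}$ and $w_t\in\mathcal C^*$. The maximizer in (7) lies in $\mathcal C_t$, so
$$\gamma_t:=\tilde\rho_t-\mu_t(\theta_t)\ge\max\{0,\ \rho(\theta_t)-\mu_t(\theta_t)\}.\tag{9}$$

The ellipsoid is meant to enclose
$$\mathcal N_t=\{\theta:\|\theta\|\le1,\ \rho(\theta)-\mu_t(\theta)\le\epsilon\}.$$
These sets shrink with $t$, because the sets $\mathcal C_t$ grow. Each contains the ball of radius $\epsilon$ about $0$, because $\rho(\theta)-\mu_t(\theta)\le\|\theta\|$.

**Lemma 4.3.** *Throughout step $t$, including after each cut, $\mathcal N_t\subseteq\mathcal E$. Consequently $d_i\ge\epsilon$ for all $i$, at most $24K^2\ln n$ cuts are made, and there are at most $P:=K^2\ell$ phases.*

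*Proof.* The inclusion holds initially, and it is preserved when $\mathcal N_t$ shrinks. Appendix A.2 shows that $\mathrm{Cut}(\eta)$ retains $\mathcal E\cap\{\theta:\langle\eta,\theta-\chi\rangle\le0\}$ for every probe $\chi$. It also shows that a cut multiplies the volume by at most $e^{-1/(24K)}$.

Let $\theta\in\mathcal N_t$. For $q\le t$ we have $f_q(\theta)\le\langle\theta,V_q\rangle-\rho(\theta)+\epsilon$. Lemma 4.2 therefore gives $\Psi^j_t(\theta)\le\tau^j_t$. If probe $j$ fails, its subgradient $\eta$ satisfies
$$\langle\eta,\theta-\chi^j\rangle\le\Psi^j_t(\theta)-\Psi^j_t(\chi^j)<0.$$
Thus $\eta\ne0$ and the cut retains $\theta$. If $\|\chi\|>1$, then $\langle\chi,\theta-\chi\rangle<0$, so $\mathrm{Cut}(\chi)$ retains $\theta$ as well.

The ellipsoid therefore always contains a ball of radius $\epsilon\ge1/n$. This gives $d_i\ge\epsilon$. Comparing volumes bounds the number of cuts by $24K^2\ln(1/\epsilon)$. ∎

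Put $\omega_t=|\psi_t|_2$ and $\Delta_t=4K(\sqrt K+\omega_t)/B$. A large $\omega_t$ may force frequent switches. The next lemma shows that it also forces a large surplus $\gamma_t$, which will pay for them.

**Lemma 4.4.** *(i) If $t$ and $t+1$ lie in the same phase, then $2K|\psi_{t+1}-\psi_t|_1\le\Delta_t$. (ii) At every step, $2\gamma_t\ge\epsilon(\omega_t/2-3)$.*

*Proof.* (i) Let $x_i=\operatorname{arsinh}(\psi_{t,[i]}/d_i)$ and $z=w_t-V_t$, so $\|z\|\le1$. Equation (5) reads $\Lambda d_i\sinh x_i+Bx_i=Z_{t,[i]}$. In one step, $x_i$ therefore changes by at most $|z_{[i]}|/B\le1/2$. Hence $\sinh x_i$ changes by at most $2\cosh(x_i)|z_{[i]}|/B$. Since $\sum_i\cosh^2x_i=K+\omega_t^2$, the Cauchy-Schwarz inequality gives
$$|\psi_{t+1}-\psi_t|_1\le2(\sqrt K+\omega_t)/B.$$

(ii) As $0\in\mathcal E$, every $\theta\in\mathcal E$ has $|\theta|_2\le2$. By (9) and the positive homogeneity of $\rho-\mu_t$, the point $\frac\epsilon{\epsilon+\gamma_t}\theta_t$ lies in $\mathcal N_t\subseteq\mathcal E$. Thus $|\theta_t|_2\le2+2\gamma_t/\epsilon$. By (6), $\chi_t\in\mathcal E$, and so
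$$\omega_t=|2\theta_t-\chi_t|_2\le6+4\gamma_t/\epsilon.\qquad∎$$

**Proposition 4.5.** *The run does not halt, and $\|Z_t\|\le\Lambda/2$ for all $t\le n+1$.*

*Proof.* Suppose the bound holds for $Z_1,\dots,Z_t$. Equation (5) implies $\|\psi_q\|\le\|Z_q\|/\Lambda$, and Line 6 keeps all probes in the unit ball. Hence $\|\theta_q\|\le1$ for $q\le t$. The other causes of a halt have already been excluded. We bound $Z_{t+1}$ in four steps. All sums are over $q\le t$, and $\Xi=\sum_q\Delta_q$.

*Step 1: switches.* By Lemma 4.4(i), the $\Delta_q$ sum to more than $1$ over any episode that is ended by the threshold. Therefore
$$m(t)\le P+\Xi.\tag{10}$$
Within an episode, $\sum_j(\alpha^j_{q+1}-\alpha^j_q)_+$ is half the $\ell_1$-change of $\alpha$. This is at most the $\ell_1$-change of $y$, which is at most $\Delta_q$. At the start of an episode, the total increase of the weights is at most $1$. So the final values of $I^j$, summed over probes and phases, total at most $m(t)+\Xi$.

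*Step 2: probes.* No probe fails before the last step of a phase. Step $q$ adds at most $\alpha^j_q$ to $\Psi^j(\chi^j)$, and the thresholds are nondecreasing. Summing over the at most $3K$ probes and over the phases gives
$$\sum_q\sum_j\alpha^j_qf_q(\chi^j)\le2\epsilon n+2H\big(m(t)+\Xi\big)+P\Big(\frac{3K^2\ell H}\epsilon+1\Big).\tag{11}$$
Here $\chi^j$ denotes the probe of the phase containing $q$.

*Step 3: first-order term.* The choice of $w_q$, the convexity of $f_q$ and (6) give
$$\langle\psi_q,w_q-V_q\rangle=-f_q(\psi_q)\le-2f_q(\theta_q)+\sum_j\alpha^j_qf_q(\chi^j).$$
Also $-f_q(\theta_q)=\tilde\rho_q-\langle\theta_q,V_q\rangle-\gamma_q$. Proposition 4.1, (10) and (11) now yield
$$\sum_q\langle\psi_q,w_q-V_q\rangle\le2R(K)+2\epsilon n+\frac{20PK^2\ell H}\epsilon+\sum_q(18H\Delta_q-2\gamma_q).$$
The choice of $B$ gives $18H\Delta_q\le\epsilon(1+\omega_q)/2$. By Lemma 4.4(ii) the terms in $\omega_q$ cancel, and each term of the last sum is at most $4\epsilon$. Finally, $PK^2\ell H/\epsilon=\epsilon n$ by (3). Thus
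$$\sum_q\langle\psi_q,w_q-V_q\rangle\le2R(K)+26\epsilon n.\tag{12}$$

*Step 4: potential.* For a given phase, define
$$\Phi(Z)=\max_{\psi\in\mathbb R^K}\Big\{\langle\psi,Z\rangle-\frac\Lambda2\|\psi\|^2-B\sum_i\int_0^{\psi_{[i]}}\operatorname{arsinh}(x/d_i)\,dx\Big\}.$$
This is the conjugate of a $\Lambda$-strongly convex function, so its gradient is $1/\Lambda$-Lipschitz. By (5), $\nabla\Phi(Z_q)=\psi_q$. Hence
$$\Phi(Z_{q+1})-\Phi(Z_q)\le\langle\psi_q,w_q-V_q\rangle+\frac1{2\Lambda}.\tag{13}$$
For $\|Z\|\le\Lambda$ we also have
$$\frac{\|Z\|^2}{2\Lambda}-B\sqrt K\ell\le\Phi(Z)\le\frac{\|Z\|^2}{2\Lambda}.\tag{14}$$
The upper bound holds because the integrals are nonnegative. For the lower bound, take $\psi=Z/\Lambda$, and use $\sum_i|\psi_{[i]}|\le\sqrt K$ and $\operatorname{arsinh}(1/d_i)\le\operatorname{arsinh}(n)\le\ell$.

Since $\|Z_{t+1}\|\le\Lambda/2+1\le\Lambda$, we may sum (13) within each phase and apply (14) at both ends. We have $PB\sqrt K\ell=144\epsilon n$ and $n/(2\Lambda)\le\epsilon n$. Together with (12), this gives
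$$\frac{\|Z_{t+1}\|^2}{2\Lambda}\le2R(K)+171\epsilon n=\frac\Lambda8.$$
So $\|Z_{t+1}\|\le\Lambda/2$, which completes the induction. ∎

This argument uses COP only through Proposition 4.1. Any scalar learner with such a guarantee can replace it. The balancing cost is then still $\tilde O(K^2\sqrt{Hn})$, with no polynomial dependence on $S$ or $A$.

*Proof of Theorem 3.1.* With probability at least $1-\delta$, Proposition 4.5 applies to every run with $\epsilon\le1$. In a run with $\epsilon>1$, put $w_t=w^*$; its deficit is at most $n\le\Lambda/2$.

All targets lie in the convex set $\mathcal C^*$, and so does their average. Hence $T\operatorname{dist}(\bar V_{1:T},\mathcal C^*)$ is at most the sum of $\Lambda/2$ over the runs begun by time $T$. These runs have $n=2^i\le T+1$ and $\ell=O(\lambda)$. Summing (3) proves the Theorem. ∎

*Proof of Theorem 3.2.* Use the same runs, with episodes of fixed length $J=\lceil\sqrt{Hn}\rceil$. Let $\bar V_t$ be the average outcome within the run, with $\bar V_0=0$. In an episode starting at $t'$, give COP the direction $\nabla g(\bar V_{t'-1})/L$.

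Write $r_t=\mathrm{opt}-g(\bar V_t)$. Smoothness and concavity give the Frank-Wolfe recursion
$$tr_t\le(t-1)r_{t-1}+\langle\nabla g(\bar V_{t-1}),w^*-V_t\rangle+\frac M{2t}.$$
Within the episode, $\|\bar V_{t-1}-\bar V_{t'-1}\|\le2J/t$. On the event of Proposition 4.1, the inner product is therefore at most $L(\tilde\rho_t-\langle\theta_t,V_t\rangle)+2MJ/t$. Summing gives
$$tr_t\le L\big(7H\lceil n/J\rceil+R(\kappa)\big)+3MJ(1+\ln n).$$
By concavity, $T\,\mathrm{Reg}(T)$ is at most the sum of these bounds over the runs begun by time $T$. ∎

## A Supplementary Details on CO-OMDP and ETP-COP

### A.1 Proof of Claim 2.2

We use these standard facts about finite scalar MDPs [15, Chapters 8–10]. There is a deterministic stationary Blackwell-optimal policy. From each state, its gain bounds the limit superior of the expected average reward of every policy. If this gain is constant, then the gain and bias solve the average-reward optimality equation. The gain is constant on weakly communicating instances.

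For the rewards $\langle\theta,v\rangle$, a constant optimal gain must equal $\rho(\theta)$. Averaging the optimality equation against any feasible $x$ shows that the gain is at least $\rho(\theta)$. A stationary distribution of a greedy policy gives equality.

The bias of a fixed policy is linear in $\theta$, and there are finitely many deterministic stationary policies. So if the optimal gain is constant for every $\theta$, a finite $H$ is valid. This proves part 2.

For part 1, let $h$ solve (2). Since $\rho(\theta)-\langle\theta,v(e)\rangle\le1$, we have $h(s)\ge p_{s,a}h-1$ for every action. Follow a fastest policy to a maximizer of $h$. Optional stopping gives $h(s)\ge\max h-D$.

For part 3, some $\theta$ must have a non-constant optimal gain. Take $g=\langle\theta,\cdot\rangle$. Limiting expected frequencies of a stationary policy are feasible in the definition of $W$, so $\mathrm{opt}$ is at least the largest gain. Starting from a state of smallest gain proves the claim. ∎

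**Example.** Consider a queue on $\{0,\dots,S-1\}$ with $S\ge2$ and arbitrary outcomes. Unless full, it grows with probability $1/4$. Unless empty, it shrinks with a probability in $[1/2,3/4]$ set by the action.

Every policy empties the queue in expected time at most $4S$. Following a greedy policy in (2) gives $|h_\theta(s)-h_\theta(0)|\le4S$, so $H=8S$ is valid. On the other hand, $2^{s_t}$ increases by at most $1/4$ per step in expectation. Hence $D\ge4(2^{S-1}-1)\ge2^S$.

### A.2 Properties of a Cut

Every probe $\chi$ has $|\chi-o|_2\le1/(2K)$. A point of $\mathcal E$ with $\langle\eta,\theta-\chi\rangle\le0$ thus has $-1\le x_1\le1/(2K)$, and so satisfies (8).

Let $a=1/(3K)$. Completing the square turns (8) into
$$(1+a)(x_1-\bar x)^2+\sum_{i>1}x_i^2\le r^2,\qquad r^2\le1+\frac a{2K}+\frac{a^2}4,$$
for some $\bar x$. Using $\ln(1+a)\ge a-a^2/2$, the squared ratio of the new volume to the old one is
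$$\frac{r^{2K}}{1+a}\le\exp\Big(-\frac a2+\frac{Ka^2}4+\frac{a^2}2\Big)\le e^{-a/4}=e^{-1/(12K)}.\qquad∎$$

### A.3 Proof of Corollary 3.3

We first estimate $D$, in the manner of [13, 16]. For $\hat D=1,2,4,\dots$, try to collect
$$\big\lceil2\hat D^2\big(S+\ln(4\hat DSA/\delta)\big)\big\rceil$$
fresh transitions from each pair. Call a state *open* while one of its actions lacks samples.

While open states exist, compute a fastest policy to the open set under the empirical kernel of the other states. If its empirical expected time exceeds $\hat D/2$ from some state, pass to the next guess. Otherwise follow it to an open state and collect a missing sample. When no state is open, output $\hat D$ if the empirical diameter is at most $\hat D/2$, and pass to the next guess if not.

By Hoeffding's inequality and a union bound over subsets of states, with probability at least $1-\delta/2$ every completed estimate has $\ell_1$-error at most $1/\hat D$. Suppose a policy has expected hitting times $\tau\le D'\le\hat D$ under one of the two kernels. Under the other kernel $q$, it satisfies $\tau(s)\ge\frac12+q_{s,a}\tau$ outside the target set. Its expected hitting times under $q$ are therefore at most $2D'$.

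Consequently every guess $\hat D\ge4D$ succeeds, and every output is at least $D$. The output thus lies in $[D,8D]$. Also, each trip has true expected length at most $\hat D$ from every state, so it exceeds $2j\hat D$ steps with probability at most $2^{-j}$. There are $\tilde O(D^2S^2A)$ trips, and with probability at least $1-\delta/2$ they take $T_0=\tilde O(D^3S^2A)$ steps in total.

Now apply either theorem with $H=\hat D$. The first $T_0$ steps move the average outcome by at most $T_0/T$. ∎

## B Supplementary Proofs for Theorem 3.1

### B.1 Auxiliary Results

Let $X_t\le\nu$ be martingale differences, and let $\mathbb E_t$ denote expectation given the past. With probability at least $1-\delta'$,
$$\sum_{q\le t}\big(X_q-\mathbb E_q[X_q^2]/\nu\big)\le\nu\ln(1/\delta')\quad\text{for all }t.\tag{15}$$
This form of Freedman's inequality follows from Ville's inequality and the bound $e^x\le1+x+x^2$ for $x\le1$.

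For $f$ with values in $[0,b]$, any distribution $q$ and any state $s$, factoring $f(s)^2-(qf)^2$ gives
$$\operatorname{Var}_q(f)\le q(f^2)-f(s)^2+2b\,(f(s)-qf)_+.\tag{16}$$

For a pair $e=(s,a)$, write $\partial f=p_ef-f(s)$, and let $\operatorname{Var}$ mean $\operatorname{Var}_{p_e}$. For $\|\theta\|\le1$, put $\bar h=H-h_\theta$. Equations (2) and (16) give
$$\partial\bar h\ge\langle\theta,v(e)\rangle-\rho(\theta)\ge-1,\qquad\operatorname{Var}(\bar h)\le\partial(\bar h^2)+2H.\tag{17}$$

Finally, fix a $1/n$-net $\Theta$ of the unit ball with $|\Theta|\le(3n)^K$.

### B.2 Proof of Proposition 4.1, which Bounds the Scalar Regret

**Concentration.** Consider $N$ i.i.d. variables in $[0,b]$. With probability at least $1-3e^{-x}$, their sample mean is within $\sqrt{2\varsigma^2x/N}+3bx/N$ of the true mean. This holds with $\varsigma^2$ the true variance by Bernstein's inequality, and with $\varsigma^2$ the sample variance by [3, Theorem 1].

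Apply these bounds and Hoeffding's inequality to the first $N\le n$ samples of each pair. With probability at least $1-\delta/6$, the following hold at all replanning times, for all $e$, $s'$, $\theta\in\Theta$ and $q\in\{p_e,\hat p_e\}$, where $N=N(e)$:
$$\|\hat v(e)-v(e)\|\le\sqrt{\ell/N},$$
$$|\hat p_e(s')-p_e(s')|\le\sqrt{\min\{\hat p_e(s'),p_e(s')\}\,\ell/N}+\ell/N,$$
$$|(\hat p_e-p_e)h_\theta|\le\sqrt{K\ell\operatorname{Var}_q(h_\theta)/N}+HK\ell/N.$$
They hold trivially for unvisited pairs.

Let $f$ take values in $[0,b]$. Center it at $qf$, and use the second bound with the Cauchy-Schwarz inequality on $\operatorname{supp}\hat p_e$. This gives
$$|(\hat p_e-p_e)f|\le\sqrt{|\operatorname{supp}\hat p_e|\,\ell\operatorname{Var}_q(f)/N}+bS\ell/N.\tag{18}$$

Fix a replanning time with direction $\theta$, and let $\theta^\circ$ be a nearest point of $\Theta$. Write $h=h_{\theta^\circ}$ and $\bar h=H-h$. For a pair $e=(s,a)$, abbreviate
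$$r=\langle\theta^\circ,v(e)\rangle,\quad\hat r=\langle\theta,\hat v(e)\rangle,\quad\beta=\beta(e),\quad\xi=|(\hat p_e-p_e)h|.$$
To bound $\xi$, use the third concentration bound if $\hat\kappa=K$, in which case $K\le S$. Otherwise use (18). With $\sqrt{xy}\le x+y/4$ and $1/n\le\beta$, we obtain, for both choices of $q$,
$$\xi\le\beta+\frac{\operatorname{Var}_q(h)}{4\sigma},\qquad|\hat r-r|\le2\beta,\qquad|\rho(\theta)-\rho(\theta^\circ)|\le\beta.\tag{19}$$

**Optimism.** By (17), $\bar h(s)-\hat p_e\bar h\le1+\xi$. Apply (19) and (16) with $q=\hat p_e$:
$$\xi\le\beta+\frac{\hat p_e(\bar h^2)-\bar h(s)^2+2H(1+\xi)}{4\sigma}.$$
Since $H/\sigma\le\min\{1,\beta\}$, this implies
$$\xi\le3\beta+\frac{\hat p_e(\bar h^2)-\bar h(s)^2}{2\sigma}.$$
Let $a$ attain the maximum in (2) for $\theta^\circ$ at $s$. By (19), $\rho(\theta)+h(s)\le\hat r+3\beta+\hat p_eh+\xi$. The function $h'=h+\bar h^2/(2\sigma)$ takes values in $[0,H]$, and the last two inequalities give
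$$\rho(\theta)+h'(s)\le\hat r+6\beta+\hat p_eh'.$$
Thus $(\rho(\theta),h')$ is feasible in (4), and $\tilde\rho\ge\rho(\theta)$.

**One-step bound.** Now let $e$ be a pair played by COP. Put $u=\hat h+\bar h$, which takes values in $[0,2H]$. By (18),
$$|(\hat p_e-p_e)u|\le6\beta+\frac{\operatorname{Var}(u)}{16H}.$$
Since $\hat h=u+h-H$, inequalities (4) and (19) give
$$\tilde\rho-r\le\partial\hat h+E,\qquad E:=15\beta+\frac{\operatorname{Var}(h)}{4\sigma}+\frac{\operatorname{Var}(u)}{16H}.\tag{20}$$
Together with (17) and optimism, this gives $\partial u\ge\tilde\rho-\rho(\theta^\circ)-E\ge-\beta-E$. By (16), $\operatorname{Var}(u)\le\partial(u^2)+4H(\beta+E)$, which rearranges to
$$\frac{3\operatorname{Var}(u)}{4H}\le\frac{\partial(u^2)}H+64\beta+\frac{\operatorname{Var}(h)}\sigma.\tag{21}$$
From (17) we also have
$$\frac{2\operatorname{Var}(h)}\sigma\le\frac{2\,\partial(\bar h^2)}\sigma+4\beta.\tag{22}$$

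Let $F=\hat h+u^2/H+2\bar h^2/\sigma$, which takes values in $[0,7H]$. Adding (20), (21) and (22), and using $\sigma\ge H$, gives
$$\tilde\rho-r\le\partial F+83\beta-\frac{\operatorname{Var}(u)+\operatorname{Var}(h)}{2\sigma}.$$
We can write $F=(u+u^2/H)+(2\bar h^2/\sigma-\bar h)$. The two brackets are $5$-Lipschitz functions of $u$ and $\bar h$ on their ranges. Hence $\operatorname{Var}(F)\le50(\operatorname{Var}(u)+\operatorname{Var}(h))$. With $\nu=100(H+\sqrt{Hn})\ge100\sigma$, we conclude that
$$\tilde\rho-r\le\partial F-\operatorname{Var}(F)/\nu+83\beta.\tag{23}$$

**Summation.** Let $F_t$, $r_t$ and $\beta_t$ be the quantities in use at time $t$. The function $F_t$ is determined by the past and always takes values in $[0,7H]$. Write
$$\partial F_t=F_t(s_{t+1})-F_t(s_t)+X_t,\qquad X_t=p_{e_t}F_t-F_t(s_{t+1}).$$
We bound the sum of (23) up to time $t$ term by term.

- There are at most $m(t)+SA\ell$ replannings. The differences of $F$ telescope between them, and contribute at most $7H(m(t)+SA\ell)$.
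- By (15), with probability at least $1-\delta/6$, the martingale and variance terms together contribute at most $\nu\ell$.
- At the $j$-th visit to $e$, the count in use satisfies $N(e)\ge j/2$. Thus $\sum_q1/N(e_q)\le SA\ell$. Since $\hat\kappa\le\kappa\le S$, it follows that $\sum_q\beta_q\le2\ell^2(\sqrt{\kappa HSAn}+HS^2A)$.

Finally, by the Azuma-Hoeffding inequality and the net radius, with probability at least $1-\delta/6$ we have $\sum_{q\le t}(r_q-\langle\theta_q,V_q\rangle)\le1+\sqrt{n\ell}$ for all $t\le n$. Adding these bounds proves the Proposition for a large enough $C_1$. ∎

### B.3 Proof of Lemma 4.2, which Validates the Test

Fix $\theta\in\Theta$, a probe index $j$ and a time $t_0$. Let $\alpha_q=\alpha^j_q$ if a phase began at $t_0$ and is still running at $q$, and let $\alpha_q=0$ otherwise. This weight lies in $[0,1]$ and is determined before step $q$.

Let $\bar h=H-h_\theta$, $b=3H/\epsilon$ and $F=\bar h+\bar h^2/b$. Then $F$ takes values in $[0,2H]$ and is a $3$-Lipschitz function of $\bar h$. By (17),
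$$\langle\theta,v(e_q)\rangle-\rho(\theta)\le\partial F-\frac{\operatorname{Var}(\bar h)}b+\frac{2H}b.$$
The martingale difference
$$X_q=\langle\theta,V_q-v(e_q)\rangle+p_{e_q}F-F(s_{q+1})$$
satisfies $X_q\le3H$ and $\mathbb E_q[X_q^2]\le2+18\operatorname{Var}(\bar h)$. Therefore
$$\langle\theta,V_q\rangle-\rho(\theta)\le F(s_{q+1})-F(s_q)+X_q-\frac{\mathbb E_q[X_q^2]}{18b}+\epsilon.$$

Multiply by $\alpha_q$ and sum over $t_0\le q\le t$. Summation by parts gives
$$\sum_q\alpha_q\big(F(s_{q+1})-F(s_q)\big)\le2H\Big(\alpha_t+\sum_q(\alpha_{q-1}-\alpha_q)_+\Big)=2HI^j_t.$$
Apply (15) to $\alpha_qX_q$ with $\nu=18b$, and use $\alpha_q^2\le\alpha_q$. With probability at least $1-\delta'$, the martingale and variance terms total at most $54(H/\epsilon)\ln(1/\delta')$ for all $t$.

Take $\delta'=\delta/(2n(2K+1)|\Theta|)$ and a union bound over $\theta$, $j$ and $t_0$. The function $\theta\mapsto\langle\theta,V_q\rangle-\rho(\theta)$ is $1$-Lipschitz, so passing from $\Theta$ to the whole unit ball adds at most $1$. For large enough $C_0$ we have $54\ln(1/\delta')+1\le K\ell$, and the Lemma follows. ∎
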